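# Non-negative least squares for random non-negative designs: optimal sup-norm error and the exact threshold for support recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slawski and Hein showed that non-negative least squares (NNLS) can estimate a sparse vector without a penalty. For designs with i.i.d. non-negative entries, their sup-norm theorem needs of the order of $s^2\log p$ observations and loses a factor of at least $s$ in the error. We remove both losses when the noise is Gaussian. With $n\gtrsim s\log(ep/s)$ observations and no condition on the size of the coefficients, NNLS has sup-norm error $O(\sigma\sqrt{\log(p)/n})$. For diverging sublinear sparsity, and sample sizes down to $(1+c)\,2s\log(p/s)$, we determine the exact asymptotic error and the exact signal strength at which thresholded NNLS recovers the support. These depend on the entry distribution only through its variance. If $n\gg s\log(p/s)$, no procedure has a smaller recovery threshold.

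## 1 Introduction

Suppose that we observe
$$y=X\beta^*+\varepsilon,\qquad X\in\mathbb R^{n\times p},$$
where $\beta^*\succeq0$ has support $S$ of cardinality $s$. An NNLS estimator is any solution $\hat\beta$ of
$$\min_{\beta\succeq0}\|y-X\beta\|^2 .$$
Slawski and Hein [1] and Meinshausen [2] found that this estimator, which has no tuning parameter, behaves like the lasso if the columns of $X$ lie well inside a half-space. The principal example with $n<p$ in [1] is the class $\mathrm{Ens}_+$ of matrices with i.i.d. non-negative sub-Gaussian entries. It includes the Bernoulli matrices of group testing.

The sparse recovery theorem of [1] (Theorem 3 there) bounds $\|\hat\beta-\beta^*\|_\infty$. It is applied to $\mathrm{Ens}_+$ through their Proposition 4, which requires $n\gtrsim s^2\log p$. The resulting bound is at best of order $\sigma s\sqrt{\log(p)/n}$, and all non-zero coefficients must exceed it. Their Theorem 2 covers $\ell_q$-errors for $q\le2$, and so implies only $\sigma\sqrt{s\log(p)/n}$. Their Theorem 4 involves the random active set, which is studied by simulation when $n<p$. The authors remark that the dependence on $s$ is worse than their experiments suggest.

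To our knowledge, this gap has remained open. Koike and Tanoue [3] treat generalized linear models. Kueng and Jung [4] and Shadmi, Jung and Caire [5] give bounds in terms of $\|\varepsilon\|$ for adversarial noise. Han [6] computes the exact $\ell_2$-risk for centered Gaussian designs, where about $p/2$ observations or more are needed.

The optimal sup-norm rate is known for other estimators. Bellec and Zhang [7] prove it for the tuned lasso with Gaussian design. Chen, Li, Tian and Zhu [8] obtain it with a three-stage method that splits the sample and takes $s$ as an input.

*Outline and contributions of the paper.* Section 2 shows that the factor $\sqrt s$ cannot be removed under the deterministic conditions of [1, Theorem 2]. Section 3 removes it for $\mathrm{Ens}_+$ (Theorem 1) and then finds the exact constants (Theorem 2). Section 4 gives the sharp threshold for support recovery (Theorem 3). Proofs are in the appendix. Unlike the results of [1], Theorems 1–3 assume Gaussian noise. The design need not be Gaussian and may be discrete.

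*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\Pi_K$ for the projection onto a closed convex set $K$, and $K^\circ$ for the polar of a cone. The columns of $X$ are $X_j$, and $\bar X_A$ is their average over $j\in A$. We put $\beta_{\min}=\min_{j\in S}\beta_j^*$, $F=\{j:\hat\beta_j>0\}$ and
$$\mathcal D=\{\delta\in\mathbb R^p:\delta_{S^c}\succeq0\},\qquad T=X\mathcal D .$$
The relation $a\sim b$ means $a/b\to1$ in probability. Statements about $\hat\beta$ hold simultaneously for all minimizers.

*Random design.* Outside Section 2, $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$. The entries of $X$ are i.i.d. from a fixed sub-Gaussian law with mean $\mu>0$ and variance $v>0$. This covers every non-degenerate member of $\mathrm{Ens}_+$. We write $X=\mu\mathbf 1\mathbf 1^\top+\sqrt v\,G$. Constants $c,C$ may depend on this law.

*Normalization.* By rescaling we may take $\sigma=v=1$. We do so in Section 3.1, in Proposition 2 and in all proofs for random designs.

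## 2 Fixed designs: the limits of the self-regularizing property

Here $X$ is deterministic with $\|X_j\|^2=n$.

**Condition 1.** There are $\tau,\phi\in(0,1]$ and a unit vector $w$ such that $X^\top w\succeq\tau\sqrt n\,\mathbf 1$, and $\|X\delta\|^2\ge n\phi\|\delta_J\|^2$ whenever $|J|\le s$ and $\|\delta_{J^c}\|_1\le(2/\tau)\|\delta_J\|_1$.

This is implied by the self-regularizing and restricted eigenvalue conditions of [1, Theorem 2].

**Proposition 1.** *(a) Assume Condition 1, and let $\varepsilon$ have i.i.d. centered sub-Gaussian entries with parameter $\sigma$. Put $m=\lceil9s/(\tau^2\phi)\rceil$. With probability at least $1-e^{-x}$,*
$$\phi\|\hat\beta-\beta^*\|_\infty^2\le\frac1n\|X(\hat\beta-\beta^*)\|^2\le\frac{4\sigma^2}n\big(m\log(e+2ep/m)+x\big).$$

*(b) Let $s\to\infty$, $p/s\to\infty$, $n>p$ and $\varepsilon\sim N(0,\sigma^2I)$. There are designs satisfying Condition 1 with $\tau^2=1/2$ and $\phi=1/8$, and $s$-sparse $\beta^*\succeq0$, such that $\|\hat\beta-\beta^*\|_\infty\ge\sigma\sqrt{s\log(p/s)/n}$ with probability tending to one.*

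Part (a) replaces the $\log p$ in the fast rate of [1] by $\log(ep/s)$, using an argument of Bellec [9]. Part (b) shows that the implied sup-norm bound has the right order for fixed $\tau$ and $\phi$. Any further gain must therefore use more about the design.

## 3 Estimation error with respect to the $\ell_\infty$-norm

### 3.1 Main components of the analysis

We leave out one column at a time, as in El Karoui et al. [10]. For $a\in[-\infty,0]^p$, consider
$$\hat\delta\in\operatorname*{argmin}_{\delta\succeq a}\|\varepsilon-X\delta\|^2 .$$
The choice $a=-\beta^*$ gives $\hat\delta=\hat\beta-\beta^*$. The choice $a_S=-\infty$, $a_{S^c}=0$ gives minimization over $\mathcal D$, which we call the *relaxed problem*.

Let $K$ be a polyhedron, and let $D_K(z)$ be the dimension of the smallest face containing $\Pi_Kz$. Off finitely many hyperplanes, $\Pi_K$ agrees locally with the projection onto the affine hull of that face. Hence $H_K(z)=I-\nabla\Pi_K(z)$ is an orthogonal projection of rank $n-D_K(z)$. Define
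$$K_j=\{X\delta:\delta\succeq a,\ \delta_j=0\},\qquad r_j(z)=z-\Pi_{K_j}z,\qquad \psi_j(w)=\langle X_j,r_j(\varepsilon-wX_j)\rangle .$$
The set $K_j$ does not depend on $X_j$. The coordinate $\hat\delta_j$ minimizes the convex function $\frac12\|r_j(\varepsilon-wX_j)\|^2$ over $w\ge a_j$, and this function has derivative $-\psi_j$. Almost surely,
$$\psi_j(w)=\psi_j(0)-\int_0^wh_j,\qquad h_j(w)=X_j^\top H_{K_j}(\varepsilon-wX_j)X_j\in[0,\|X_j\|^2].\tag{3.1}$$

We need to know the curvature $h_j$. The first lemma controls the rank of $H_{K_j}$. It is an exponential form of the degrees-of-freedom identity in [11]; for cones, compare [12].

**Lemma 1.** *Fix a polyhedron $K$ and $\lambda>-1$. With probability at least $1-e^{-x}$,*
$$D_K(\varepsilon)\log(1+\lambda)\le\lambda\langle\varepsilon,\Pi_K\varepsilon\rangle+\tfrac12\lambda^2\|\Pi_K\varepsilon\|^2+x .$$

For $w\neq0$, the projection in (3.1) depends on $X_j$. The second lemma removes this dependence by a change of measure in the noise. Fix $C_0$ with $\mathbf P(\|X_j\|^2>C_0n)\le e^{-n}$.

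**Lemma 2.** *For every Borel set $B\subset\mathbb R$ and all $U,\eta>0$,*
$$\mathbf P\big(\operatorname{Leb}\{|w|\le U:h_j(w)\in B\}>\eta U\big)\le e^{-n}+\frac2\eta\,e^{C_0nU^2/2}\,\mathbf P(h_j(0)\in B)^{1/2}.$$

At the relevant scale $U\asymp\sqrt{\log(p)/n}$, the price is only a power of $p$. No union bound over active sets is needed.

### 3.2 A non-asymptotic bound

**Theorem 1.** *For every $M>0$ there is a constant $C$ with the following property. Let $p\ge2$, $1\le s\le p$ and $n\ge Cs\log(ep/s)$. Let $\beta^*\succeq0$ have at most $s$ non-zero entries. Then, with probability at least $1-Cp^{-M}$,*
$$\|\hat\beta-\beta^*\|_q\le C\sigma s^{1/q}\sqrt{\frac{\log p}n}\qquad\text{for all }q\in[1,\infty].$$

**Discussion.** For $q=\infty$, this improves on [1, Theorem 3 and Proposition 4] by a factor of at least $s$ in both the error and the sample size. It also drops the condition on $\beta_{\min}$. In addition, it extends the $\ell_q$-bounds of [1, Theorem 2] beyond $q=2$. The theorem remains true if an independent sub-Gaussian term is added to the Gaussian noise (Remark 2 in Appendix D).

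### 3.3 Exact asymptotics

Put
$$t=\sqrt{2\log(p/s)},\qquad d=st^2=2s\log(p/s),\qquad \sigma_n=\frac{\sigma}{\sqrt{v(n-d)}} .$$

**Condition 2.** $s\to\infty$, $s/p\to0$ and $\limsup d/n<1$.

The residual of the relaxed problem turns out to point in the explicit direction
$$u=\sqrt{1-\frac dn}\,\frac{\varepsilon}{\sigma\sqrt n}+\frac tn\sum_{k\in S}G_k .$$
An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(p^{-M})$ for every $M$. We write $Y=o_*(b)$ if $\|Y\|\le\eta b$ w.o.p. for every fixed $\eta>0$. By a diagonal argument, $\eta$ may then be replaced by a deterministic null sequence.

**Proposition 2.** *Under Condition 2, the residual $r=\varepsilon-\Pi_T\varepsilon$ satisfies*
$$r=\sqrt{n-d}\,u+o_*(\sqrt d),\qquad \mu\mathbf 1^\top r=-(1+o_*(1))\,t\sqrt{n-d}.$$
*Moreover, $\|\Pi_T\varepsilon\|^2$ and $D_T(\varepsilon)$ both equal $d+o_*(d)$.*

Split $S$ into $\lceil\log s\rceil$ blocks of nearly equal size. For $j\in S$, let $u^{(j)}$ be $u$ with the block of $j$ omitted from the sum. For $j\notin S$, let $u^{(j)}=u$. Then $u^{(j)}$ is independent of $G_j$, and we set $z_j=\langle G_j,u^{(j)}\rangle$.

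**Theorem 2.** *Assume Condition 2 and $\beta_{\min}\ge(1+\eta)\sigma_n(t+\sqrt{2\log s})$ for a fixed $\eta>0$. Then*
$$\max_{j\le p}\Big|\hat\beta_j-\big(\beta_j^*+\sigma_n(z_j-t)\big)_+\Big|=o_{\mathbf P}\big(\sigma_n\sqrt{\log p}\big).$$
*Furthermore,*
$$\|\hat\beta-\beta^*\|_\infty\sim\sigma\,\frac{\sqrt{2\log(p/s)}+\sqrt{2\log s}}{\sqrt{v\,(n-2s\log(p/s))}},$$
$$\|X(\hat\beta-\beta^*)\|^2\sim2\sigma^2s\log(p/s),\qquad \operatorname{rank}(X_F)\sim2s\log(p/s).$$

**Discussion.** NNLS acts as one-sided soft thresholding at level $\sigma_n\sqrt{2\log(p/s)}$, although it knows neither $s$ nor $\sigma$. A solution with linearly independent active columns has about $2s\log(p/s)$ of them. This identifies the size of the active set, which was examined numerically in [1].

For Gaussian matrices, $d$ is the Donoho–Tanner threshold [13], and the factor $n-d$ appears in $\ell_2$-error formulas for the lasso [14]. Universality of the noiseless threshold is proved in [15] when $s,n,p$ are proportional. Theorem 2 concerns individual coordinates, non-Gaussian entries and sublinear sparsity.

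**Remark 1.** The restriction $n>d$ is intrinsic. Suppose that $s=o(p)$, $\log p=o(n)$ and $n\le d$. Apply Proposition 2 to a subset of $S$ of size $s_0$ with $2s_0\log(p/s_0)\sim(1-\eta)n$. Its cone is contained in $T$, and $\eta$ is arbitrary, so $\|\Pi_T\varepsilon\|^2\sim\|\varepsilon\|^2$. Thus an NNLS estimator with $F\supseteq S$ fits almost all of the noise.

## 4 Support recovery by thresholding

Define
$$b_n=\sigma_n\big(\sqrt{2\log p}+\sqrt{2\log s}\big).$$
For fixed $\eta\in(0,1)$ and $\hat r=y-X\hat\beta$, consider the threshold
$$\hat\theta=\frac{(1+\eta)\sqrt{2v\log p}\,\|\hat r\|+\mu\mathbf 1^\top\hat r}{v\,(n-\operatorname{rank}(X_F))}.$$
It involves neither $s$ nor $\sigma$. The parameters $\mu$ and $v$ may be replaced by the empirical mean and variance of the entries of $X$.

**Theorem 3.** *Assume Condition 2.*

*(a) If $\beta_{\min}\ge(1+2\eta)b_n$, then $\{j:\hat\beta_j>\hat\theta\}=S$ with probability tending to one.*

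*(b) If $\|\beta^*\|_\infty\le(1-\eta)b_n$, then with probability tending to one no threshold applied to any NNLS estimator yields $S$.*

*(c) Let $S$ be uniform among sets of size $s$, and let $\beta^*=b\mathbf 1_S$ with $0<b\le(1-\eta)\sqrt{1-d/n}\;b_n$. Then every procedure recovers $S$ with probability tending to zero.*

**Comparison with other procedures.** For coefficients of common size $b$, and within Condition 2, the transition occurs at
$$n=2s\log(p/s)+\frac{\sigma^2}{vb^2}\big(\sqrt{2\log p}+\sqrt{2\log s}\big)^2 .$$
By (c), the signal strength needed by NNLS exceeds that of the best procedure by a factor of at most $(1-d/n)^{-1/2}$. This factor tends to one if $n\gg s\log(p/s)$.

The expression $\sqrt{2\log p}+\sqrt{2\log s}$ is the known boundary in the Gaussian sequence model [16], and (c) is proved by the usual swapping argument. Ndaoud and Tsybakov [17] transfer sequence-model selectors to regression by sample splitting and a penalized pilot estimator. Here a single unpenalized fit suffices.

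## Appendix A: Tail bounds and auxiliary lemmas

We use the Hoeffding, Bernstein and Chernoff inequalities and the following facts [18]. Let $\xi\in\mathbb R^n$ have independent, centered, uniformly sub-Gaussian entries.

* $\mathbf P(\|\xi\|^2>C(n+x))\le e^{-x}$.
* (Hanson–Wright.) If the variances are one, $H$ is a fixed orthogonal projection and $\eta\le1$, then $\mathbf P(|\xi^\top H\xi-\operatorname{tr}H|>\eta n)\le2e^{-c\eta^2n}$.
* If $s+x\le n$, then $\|G_S^\top G_S/n-I\|_{\rm op}\le C\sqrt{(s+x)/n}$ with probability at least $1-2e^{-x}$.

The next lemma is Maurey's argument in the localized form of [9].

**Lemma 3.** *Let $X$ be fixed with $\|X_j\|\le R$, let $m\in\mathbb N$, and let $\varepsilon$ be as in Proposition 1(a). With probability at least $1-e^{-x}$, every $\delta$ with $R\|\delta\|_1\le\sqrt m\|X\delta\|$ satisfies*
$$\langle\varepsilon,X\delta\rangle\le2\sigma\|X\delta\|\sqrt{L+x},\qquad L=m\log(e+2ep/m).$$

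*Proof.* There are at most $e^L$ averages $V$ of $m$ vectors from $\{\pm X_j\}$. With the stated probability, all of them satisfy $\langle\varepsilon,V\rangle\le\sigma\|V\|\sqrt{2(L+x)}$. Let $\|\delta\|_1=1$, and draw the $m$ vectors independently, choosing $\operatorname{sign}(\delta_j)X_j$ with probability $|\delta_j|$. Then $\mathbf EV=X\delta$ and $\mathbf E\|V\|^2\le\|X\delta\|^2+R^2/m\le2\|X\delta\|^2$. Take the expectation over $V$. ∎

**Lemma 4.** *For the random design, let $k\ge1$ and $n\ge C(s+k\log(e+p/k))$. With probability at least $1-2e^{-cn}$,*
$$\|\delta\|\le3\|X\delta\|/\sqrt n+\|\delta_{S^c}\|_1/\sqrt k\qquad\text{for all }\delta\in\mathbb R^p .$$

*Proof.* As in [5], let the $n'=\lfloor n/2\rfloor$ rows of $B$ be the differences of disjoint pairs of rows of $X$, divided by $\sqrt2$. They are independent, isotropic and sub-Gaussian, and $\|B\delta\|\le\|X\delta\|$.

By [9, Proposition 1], the set $V=\{\|\delta\|=1,\ \|\delta_{S^c}\|_1\le\sqrt k\}$ has Gaussian width $w(V)\le\sqrt s+C\sqrt{k\log(e+p/k)}$. The matrix deviation inequality [19] states that
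$$\sup_{\delta\in V}\big|\|B\delta\|-\sqrt{n'}\big|\le C(w(V)+\sqrt x)$$
with probability at least $1-2e^{-x}$. Taking $x=cn$ gives $\|X\delta\|\ge\sqrt n/3$ on $V$. For unit vectors outside $V$ the claim is trivial. ∎

Put $\omega(u)=\sum_iu_i^2\min\{1,|u_i|\sqrt{\log p}\}$. Its gradient has norm at most $3\|u\|$, so $\omega$ is Lipschitz on bounded sets. Call a deterministic sequence of vectors *flat* if $\|u\|\to1$ and $\omega(u)\to0$.

**Lemma 5.** *Let $u$ be flat, let $\lambda\to\infty$ with $\lambda=O(\sqrt{\log p})$, and let $\xi$ be a column of $G$.*

*(a) There is a product law $Q$, with density $L$ relative to the law of $\xi$, whose mean $m$ satisfies $\|m-\lambda u\|=o(\lambda)$. Its centered coordinates are uniformly sub-Gaussian, and $\lambda^{-2}\log L\to1/2$ in $Q$-probability.*

*(b) $\mathbf P(\langle\xi,u\rangle>\lambda)=\exp(-(1/2+o(1))\lambda^2)$.*

*Proof.* We use Cramér's tilting. The log-moment generating function $\Lambda$ of $\xi_1$ satisfies $|\Lambda(x)-x^2/2|\le Cx^2\min\{1,|x|\}$ for all $x$, and $\Lambda'(x)=x+O(x^2)$ near zero.

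Set $\theta_i=\lambda u_i$ if $|u_i|\sqrt{\log p}\le\sqrt{\omega(u)}$, and $\theta_i=0$ otherwise. Then $\|\theta\|_\infty\to0$ and $\|\theta-\lambda u\|^2\le\lambda^2\sqrt{\omega(u)}$. Let $\log L=\langle\theta,\xi\rangle-\sum_i\Lambda(\theta_i)$. Under $Q$ the coordinates have means $\Lambda'(\theta_i)=(1+o(1))\theta_i$, and they are uniformly sub-Gaussian by Cauchy–Schwarz. Thus $\log L$ has mean $(1/2+o(1))\lambda^2$ and variance $O(\lambda^2)$, which proves (a).

The upper bound in (b) is Chernoff's inequality, because $\sum_i\Lambda(\lambda u_i)\le\lambda^2(\|u\|^2/2+C\omega(u))$. For the lower bound, apply (a) with $(1+\eta)\lambda$. The event $\{\langle\xi,u\rangle>\lambda,\ \log L\le(1+\eta)^3\lambda^2/2\}$ eventually has $Q$-probability at least $1/2$. Change measure and let $\eta\downarrow0$. ∎

Since the flat sequence is arbitrary, the lemma also applies conditionally to random $u$ independent of $\xi$, provided $\|u\|=1+o_*(1)$ and $\omega(u)=o_*(1)$.

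## Appendix B: Proof of Proposition 1

(a) Let $\delta=\hat\beta-\beta^*$ and $a=\|X\delta\|/\sqrt n$. Let $J$ index the $s$ largest $|\delta_j|$. Taking the inner product of $X\delta$ with $w$ gives $\tau\|\delta_{S^c}\|_1\le\|\delta_S\|_1+a$. Therefore $\tau\|\delta_{J^c}\|_1\le\|\delta_J\|_1+a$.

If $\|\delta_J\|_1\ge a$, Condition 1 gives $\|\delta_J\|\le a/\sqrt\phi$. Otherwise this bound holds trivially. The first inequality follows, and so does $\|\delta\|_1\le\sqrt m\,a$. Now combine Lemma 3 with the projection inequality $\|X\delta\|^2\le\langle\varepsilon,X\delta\rangle$.

(b) Take $\sigma=1$, $S=\{1,\dots,s\}$ and coordinate vectors $e_0,\dots,e_p$. Put $\bar e=(s-1)^{-1/2}\sum_{j=2}^se_j$ and
$$X_1=\sqrt n\,\big(e_0/\sqrt2+(e_1+\bar e)/2\big),\qquad X_j=\sqrt{n/2}\,(e_0+e_j)\quad(j\ge2).$$
The vector $w=e_0$ gives $\tau^2=1/2$. If $f=X\delta/\sqrt n$, then $\delta_1=2f_1$ and $\delta_j=\sqrt2(f_j-f_1\bar e_j)$ for $j\ge2$. Hence $\|\delta\|^2\le8\|f\|^2$.

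Let $\kappa=\sqrt2-\sqrt{s-1}$. The cone $T^\circ$ consists of the vectors $\rho$ such that, for some $\lambda$,
$$\rho_0=-\lambda,\quad\rho_1=\kappa\lambda,\quad\rho_j=\lambda\ \ (2\le j\le s),\quad\rho_j\le\lambda\ \ (s<j\le p).$$
For $\rho=\Pi_{T^\circ}\varepsilon$, the parameter $\lambda$ is the root of the increasing function
$$(s+\kappa^2)\lambda+\Big(\varepsilon_0-\kappa\varepsilon_1-\sum_{j=2}^s\varepsilon_j\Big)-\sum_{j=s+1}^p(\varepsilon_j-\lambda)_+ .$$
At $\lambda_0=\sqrt{\log(p/s)}$, the first two terms are $O_{\mathbf P}(s\lambda_0)$. The last sum is at least the number of $\varepsilon_j>\lambda_0+1$, which is binomial with mean $s(p/s)^{1/2+o(1)}$. Hence $\lambda>\lambda_0$ with probability tending to one.

The unique solution of the relaxed problem therefore has $\sqrt n\,\hat\delta_1=2(\varepsilon_1-\kappa\lambda)\ge\sqrt s\,\lambda_0$ with probability tending to one. For sufficiently large $\beta_{\min}$ it equals $\hat\beta-\beta^*$ with probability tending to one. ∎

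## Appendix C: Proofs of Lemmas 1 and 2

*Lemma 1.* The map $\Pi_K$ is monotone and 1-Lipschitz, so $z\mapsto z+\lambda\Pi_Kz$ is injective. It is piecewise affine with Jacobian determinant $(1+\lambda)^{D_K(z)}$. Changing variables in the integral of the Gaussian density gives
$$\mathbf E\Big[(1+\lambda)^{D_K(\varepsilon)}\exp\big(-\lambda\langle\varepsilon,\Pi_K\varepsilon\rangle-\tfrac12\lambda^2\|\Pi_K\varepsilon\|^2\big)\Big]\le1 .$$
Apply Markov's inequality. ∎

*Lemma 2.* Given $X$, the likelihood ratio of $\varepsilon-wX_j$ with respect to $\varepsilon$ has second moment $e^{w^2\|X_j\|^2}$. If $\|X_j\|^2\le C_0n$ and $|w|\le U$, Cauchy–Schwarz yields
$$\mathbf P(h_j(w)\in B\mid X)\le e^{C_0nU^2/2}\,\mathbf P(h_j(0)\in B\mid X)^{1/2}.$$
Integrate over $w$ and $X$, and use the inequalities of Jensen and Markov. ∎

## Appendix D: Proof of Theorem 1

We may assume $p\ge3$ and enlarge $S$ to cardinality $s$. Take $a=-\beta^*$ and write $r_j=r_j(\varepsilon)$. Call an event *likely* if, for any prescribed $M'$, the constants can be chosen so that it fails with probability $O(p^{-M'})$. An intersection of $O(p)$ such events is again likely. The constant in the sample size condition is chosen last. Note that $\log p\le s\log(ep/s)\le p$.

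**Step 1: the fitted noise.** With probability at least $1-Ce^{-cn}$, Lemma 4 holds with $k=36s$, $\|\varepsilon\|\le C\sqrt n$, and
$$\mu/2\le\mathbf 1^\top X_j/n\le3\mu/2,\qquad\|X_j\|^2\le C_0n\qquad\text{for all }j.\tag{D.1}$$
For $\delta\in\mathcal D$ we then have
$$\sqrt n\|X\delta\|\ge\mathbf 1^\top X\delta\ge\tfrac12\mu n\big(\|\delta_{S^c}\|_1-3\sqrt s\|\delta\|\big).$$
Inserting this in Lemma 4 gives $\|\delta\|\le C\|X\delta\|/\sqrt n$, and hence
$$\|\delta\|_1\le C\sqrt{s/n}\,\|X\delta\|\qquad(\delta\in\mathcal D).\tag{D.2}$$
Let $W=\|\Pi_T\varepsilon\|$. By Lemma 3, outside a further event of probability $e^{-x}$,
$$W^2\le C(s\log(ep/s)+x).\tag{D.3}$$
Every closed convex $K$ with $0\in K\subseteq T$ satisfies
$$\|\Pi_K\varepsilon\|^2\le\langle\varepsilon,\Pi_K\varepsilon\rangle\le W\|\Pi_K\varepsilon\|\le W^2.\tag{D.4}$$
In particular $\|X\hat\delta\|\le W$, and (D.2)–(D.3) prove the case $q=1$. By interpolation it remains to treat $q=\infty$.

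**Step 2: curvature.** Apply Lemma 1 with $\lambda=1$, together with (D.3)–(D.4), taking $x$ to be a small multiple of $n$. This gives $D_{K_j}(\varepsilon)\le3W^2+2x\le n/4$ with probability at least $1-Ce^{-cn}$.

Let $H'$ be the projection onto $\operatorname{range}(H_{K_j}(\varepsilon))\cap\mathbf 1^\perp$. It is independent of $G_j$, and on this event its rank is at least $3n/4-1$. Since $h_j(0)\ge G_j^\top H'G_j$, the Hanson–Wright inequality gives $\mathbf P(h_j(0)<n/2)\le Ce^{-cn}$.

Now use Lemma 2 with $\eta=1/2$, and (3.1). For any fixed $C'$ and $U=C'\sqrt{\log(p)/n}$, it is likely that
$$\psi_j(U)\le\psi_j(0)-nU/4,\qquad\psi_j(-U)\ge\psi_j(0)+nU/4\qquad\text{for all }j.\tag{D.5}$$

**Step 3: the upper bound.** We have $\psi_j(0)=\mu\mathbf 1^\top r_j+\langle G_j,r_j\rangle$. Since $r_j$ is independent of $G_j$ and $\|r_j\|\le\|\varepsilon\|$, it is likely that
$$\max_j|\langle G_j,r_j\rangle|\le C\sqrt{n\log p}.\tag{D.6}$$

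By optimality, $\langle X_k,r_j\rangle\le0$ for all $k\ne j$. Let $\bar G$ be the average of the $G_k$ with $k\ne j$. Averaging these inequalities gives
$$\mu\mathbf 1^\top r_j\le-\langle\bar G,r_j\rangle\le|\langle\bar G,\varepsilon\rangle|+\|\bar G\|W .$$
It is likely that $\|\bar G\|\le C\sqrt{n/p}$, that $W\le C\sqrt p$, and that $|\langle\bar G,\varepsilon\rangle|\le C\|\bar G\|\sqrt{\log p}$. Then $\psi_j(0)\le C\sqrt{n\log p}$. For a suitable $U_1=C_1\sqrt{\log(p)/n}$, (D.5) gives $\psi_j(U_1)<0$. Hence $\max_j\hat\delta_j\le U_1$.

**Step 4: the lower bound.** We first show that the full residual $\hat r=\varepsilon-X\hat\delta$ is likely to satisfy
$$\mathbf 1^\top\hat r\ge-C\sqrt{n\log p}.\tag{D.7}$$
If $\hat\delta\preceq0$, then $\mathbf 1^\top\hat r\ge\mathbf 1^\top\varepsilon$ by (D.1), and (D.7) follows.

Otherwise $0<\hat\delta_k\le U_1$ for some $k$. Then $\psi_k(0)\ge\psi_k(\hat\delta_k)=0$, so $\mu\mathbf 1^\top r_k\ge-C\sqrt{n\log p}$ by (D.6). Moreover $\hat r=r_k(\varepsilon-\hat\delta_kX_k)$, and $r_k(\cdot)$ is 1-Lipschitz. Thus $|\mathbf 1^\top(\hat r-r_k)|\le\sqrt{C_0}\,nU_1$, which proves (D.7).

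The vector $r_j$ is itself the full residual of the NNLS model in which column $j$ and coefficient $\beta_j^*$ are deleted. That model satisfies the same assumptions, so (D.7) is likely for every $r_j$. With (D.6), we get $\psi_j(0)\ge-C\sqrt{n\log p}$. For a suitable $U_2=C_2\sqrt{\log(p)/n}$, (D.5) gives $\psi_j(-U_2)>0$. Hence $\min_j\hat\delta_j\ge-U_2$. ∎

**Remark 2.** Suppose $\varepsilon=\gamma+\zeta$, where $\gamma$ is standard Gaussian, $\zeta$ has i.i.d. centered sub-Gaussian entries, and $X,\gamma,\zeta$ are independent. Conditioning on $\zeta$ leaves Lemma 2 unchanged. The map $z\mapsto z+\lambda\Pi_K(z+\zeta)$ gives Lemma 1 with $\langle\gamma,\Pi_K\varepsilon\rangle$ in place of $\langle\varepsilon,\Pi_K\varepsilon\rangle$. The proof above then applies with $W=\max\{\|\Pi_T\varepsilon\|,\|\Pi_T\gamma\|\}$. The constants also depend on the sub-Gaussian parameter of $\zeta$.

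## Appendix E: Proof of Proposition 2

Under Condition 2, each of $s$, $t^2$ and $\log p$ is $o(d)$. So events with failure probability $Ce^{-cd}$ hold w.o.p. Let $\alpha=d/n\le\alpha_0<1$, $g=\sqrt s\,\bar G_S$ and $r_0=\sqrt{n-d}\,u$. Direct calculation gives
$$u=\frac{\sqrt{1-\alpha}\,\varepsilon+\sqrt\alpha\,g}{\sqrt n},\qquad \varepsilon-r_0=\alpha\varepsilon-\sqrt{\alpha(1-\alpha)}\,g=\frac{ts}{\sqrt{n-d}}(tu-\bar G_S).\tag{E.1}$$
The vectors $g$, $\sqrt n\,u$ and $(\varepsilon-r_0)/\sqrt\alpha$ have i.i.d. standardized, uniformly sub-Gaussian coordinates. Also $\mathbf E\,\omega(u)\le C\sqrt{\log(p)/n}$. Bernstein's inequality therefore gives
$$\|g\|^2=n+o_*(n),\quad\|u\|=1+o_*(1),\quad\omega(u)=o_*(1),\quad\|\varepsilon-r_0\|^2=d+o_*(d).\tag{E.2}$$

Next, $\|G_S^\top G_S/n-I\|_{\rm op}=o_*(1)$, and a $\chi^2_s$ variable is $o_*(d)$. Hence
$$G_S^\top\varepsilon/\sqrt n=o_*(\sqrt d),\qquad\sqrt{\alpha/n}\;G_S^\top g=t\mathbf 1+o_*(\sqrt d).\tag{E.3}$$
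Together with (E.1), this implies
$$\langle\bar G_S,u\rangle=t+o_*(t),\qquad\langle\varepsilon-r_0,r_0\rangle=o_*(d).\tag{E.4}$$

We will approximate $r_0$ by a point of $T^\circ$ and $\varepsilon-r_0$ by a point of $T$. Fix $\eta\in(0,1/2)$. Below, constants $C$ do not depend on $\eta$, while constants $c,c'$ may.

**Step 1: a point of $T^\circ$.** We build an inexact dual certificate, in the spirit of [20]. Put
$$u_1=u+\eta\sqrt{\alpha/n}\;g,\qquad u_2=u_1-\frac1n\Big(\mathbf 1^\top u_1+\frac{(1+\eta)t}\mu\Big)\mathbf 1 .$$
Then $\mu\mathbf 1^\top u_2=-(1+\eta)t$. The variable $\mathbf 1^\top u_1$ is sub-Gaussian with bounded parameter, so $u_2-u_1=o_*(\sqrt\alpha)$. By (E.3), it follows that $X_S^\top u_2=o_*(\sqrt d)$.

As in (E.2), $\omega(u_2)=o_*(1)$ and $\|u_2\|^2=1-\alpha+\alpha(1+\eta)^2+o_*(1)$. Because $\alpha\le\alpha_0<1$, there are constants $a_1<a_2<1+\eta$ with $\|u_2\|\le a_1$ w.o.p.

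Condition on $(\varepsilon,G_S)$. The variables $\nu_j=(\langle G_j,u_2\rangle-a_2t)_+$, $j\notin S$, are then i.i.d. Lemma 5(b), applied to $u_2/\|u_2\|$, gives $\mathbf P(\nu_j>0)\le(s/p)^{1+c}$. Also $\mathbf P(\nu_j>x)\le e^{-cx^2}$. A weighted geometric mean of these two bounds yields
$$\mathbf P(\nu_j>x)\le(s/p)\,e^{-c'x^2}.$$
Thus $\mathbf Ee^{c'\nu_j^2/2}\le1+s/p$ and $\mathbf Ee^{c'\|\nu\|^2/2}\le e^s$. It follows that $\|\nu\|=o_*(\sqrt d)$.

For $j\notin S$ we have $\langle X_j,u_2\rangle\le\nu_j-ct$. Lemma 4 applies with $k=\kappa s$ for a small constant $\kappa$, because $k\log(e+p/k)\sim\kappa d/2$. Uniformly in $\delta\in\mathcal D$, we obtain
$$\begin{aligned}\langle u_2,X\delta\rangle&\le o_*(\sqrt d)\|\delta\|-ct\|\delta_{S^c}\|_1\\&\le o_*(\sqrt\alpha)\|X\delta\|+(o_*(t)-ct)\|\delta_{S^c}\|_1 .\end{aligned}$$
Hence $\Pi_Tu_2=o_*(\sqrt\alpha)$. The point $\rho=\sqrt{n-d}\,\Pi_{T^\circ}u_2\in T^\circ$ therefore satisfies, w.o.p.,
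$$\|\rho-r_0\|\le2\eta\sqrt d.\tag{E.5}$$

**Step 2: a point of $T$.** Condition again on $(\varepsilon,G_S)$. Take $Q,L,m$ from Lemma 5(a) with $\lambda=(1-\eta)t$, and let $R=(p/s)^{1-\eta}$. Eventually $Q(L\le R)\ge1/2$.

Independently for each $j\notin S$, accept column $j$ with probability $R^{-1}L(G_j)\,1\{L(G_j)\le R\}$. The number of accepted columns is binomial with mean at least $(p-s)/(2R)\gg d$. So w.o.p. there are at least $N=\lceil d\rceil$ of them. Let $A$ index the first $N$.

Given the acceptance pattern, these columns of $G$ are i.i.d. with law $Q(\cdot\mid L\le R)$. Their joint density relative to $Q^{\otimes N}$ is at most $2^N$. Under $Q^{\otimes N}$, the vector $\sqrt N(\bar G_A-m)$ has independent, centered, uniformly sub-Gaussian coordinates. For large $C$, the bounds
$$\|\bar G_A-m\|\le C\sqrt{n/d},\qquad|\langle\bar G_A-m,u\rangle|\le C$$
thus fail under $Q^{\otimes N}$ with probability at most $2e^{-2N}$. Hence they hold w.o.p. for the accepted columns.

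Let
$$f=\frac{ts}{\sqrt{n-d}}(\bar X_A-\bar X_S)\in T .$$
The means $\mu\mathbf 1$ cancel. By (E.1), $f=\varepsilon-r_0+\Delta$ with $\Delta=ts(\bar G_A-tu)/\sqrt{n-d}$. Since $\|m-tu\|\le(\eta+o(1))t$, we have w.o.p.
$$\|\Delta\|\le C(\eta d/\sqrt n+\sqrt s)\le C\eta\sqrt d,\qquad\langle\Delta,r_0\rangle\ge-2\eta d .$$

**Step 3: combining the two points.** By Step 2, (E.2) and (E.4), w.o.p.
$$\|\Pi_T\varepsilon\|^2\ge2\langle\varepsilon,f\rangle-\|f\|^2=2\langle r_0,f\rangle+\|\varepsilon-r_0\|^2-\|\Delta\|^2\ge(1-C\eta)d .$$
Since $r=\Pi_{T^\circ}\varepsilon$ and $\rho\in T^\circ$, (E.2) and (E.5) give
$$\|\Pi_T\varepsilon\|^2+\|r-\rho\|^2\le\|\varepsilon-\rho\|^2\le(1+C\eta)d .$$
As $\eta$ is arbitrary, $\|\Pi_T\varepsilon\|^2=d+o_*(d)$ and $r=r_0+o_*(\sqrt d)$.

From $X_S^\top r=0$ we get $\mu\mathbf 1^\top r=-\langle\bar G_S,r\rangle$. By (E.4) and $\|\bar G_S\|\le2\sqrt{n/s}$, this equals $-t\sqrt{n-d}+o_*(t\sqrt n)$.

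Finally, $\langle\varepsilon,\Pi_T\varepsilon\rangle=\|\Pi_T\varepsilon\|^2$. Lemma 1 with $\lambda=\pm\eta$ and $x=\eta^2d$ gives $|D_T(\varepsilon)-d|\le C\eta d$ w.o.p. ∎

## Appendix F: Proof of Theorem 2

Steps 1–3 concern the relaxed problem and do not involve the values of $\beta^*_S$. All estimates are uniform in $j$, by symmetry and a union bound.

**Step 1: the value $\psi_j(0)$.** Apply Proposition 2 to the design without column $j$. This changes $t$ and $d$ by factors $1+o(1)$, and $u$ by $o_*(1)$. Also $\|u-u^{(j)}\|\le C/\sqrt{\log s}$ w.o.p. Hence
$$r_j(\varepsilon)-\sqrt{n-d}\,u^{(j)}=o_*(\sqrt n).$$
This vector is independent of $G_j$, so its inner product with $G_j$ is $o_*(\sqrt{n\log p})$. Adding the formula for $\mu\mathbf 1^\top r_j(\varepsilon)$ gives
$$\psi_j(0)=\sqrt{n-d}\,(z_j-t)+o_*(\sqrt{n\log p}).$$

**Step 2: curvature.** The projection $H=H_{K_j}(\varepsilon)$ is independent of $G_j$. By Proposition 2, its trace is $n-d+o_*(d)$. The set $K_j$ is invariant under translation along $X_k$ for $k\in S\setminus\{j\}$, so $HX_k=0$ for these $k$. Therefore
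$$HX_j=H(G_j-\bar G_{S\setminus\{j\}})=HG_j+o_*(\sqrt n).$$
By Hanson–Wright, $h_j(0)=n-d+o_*(n)$.

Apply Lemma 2 with $U=4\sqrt{\log(p)/(n-d)}$ and $B=\{h:|h-(n-d)|>\eta n\}$, for each fixed $\eta>0$. The factor $e^{C_0nU^2/2}$ is at most a fixed power of $p$. Using $0\le h_j\le C_0n$ on the exceptional set of $w$, (3.1) yields, uniformly in $|w|\le U$,
$$\psi_j(w)=\sqrt{n-d}\,(z_j-t)-(n-d)w+o_*(\sqrt{n\log p}).\tag{F.1}$$

**Step 3: extremes.** Lemma 5(b) applies conditionally to $\pm u^{(j)}$. The $z_j$ with $j\notin S$ are conditionally i.i.d. So are the $z_j$ within one block of $S$, which has $s^{1-o(1)}$ elements. Union bounds give the upper estimates, and conditional independence the lower estimates, in
$$\max_{j\notin S}(\pm z_j)\sim\sqrt{2\log p},\qquad\max_{j\in S}(\pm z_j)\sim\sqrt{2\log s}.\tag{F.2}$$

In particular, $\max_j|z_j-t|\le3\sqrt{\log p}$ with probability tending to one. By (F.1), the non-increasing function $\psi_j$ then changes sign in $(-U,U)$. All its zeros lie within $o(\sigma_n\sqrt{\log p})$ of $\sigma_n(z_j-t)$. So every solution of the relaxed problem satisfies
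$$\hat\delta_j=\sigma_n(z_j-t)\quad(j\in S),\qquad\hat\delta_j=\sigma_n(z_j-t)_+\quad(j\notin S),\tag{F.3}$$
up to a uniform error $o_{\mathbf P}(\sigma_n\sqrt{\log p})$. Up to the same error,
$$\min_{j\in S}\hat\delta_j=-\sigma_n(t+\sqrt{2\log s}),\qquad\max_{j\notin S}\hat\delta_j=\sigma_n(\sqrt{2\log p}-t).\tag{F.4}$$

**Step 4: return to NNLS.** Note that $t+\sqrt{2\log s}\ge\sqrt{2\log p}$. By (F.4) and the condition on $\beta_{\min}$, with probability tending to one all relaxed solutions satisfy $\hat\delta_S\succ-\beta_S^*$. They are then exactly the NNLS errors $\hat\beta-\beta^*$, and $S\subseteq F$. The expansion and the sup-norm formula follow from (F.2)–(F.3). The prediction error follows from Proposition 2.

For the rank, let $V$ be the span of the smallest face of $T$ containing $X\hat\delta=\Pi_T\varepsilon$. For $k\in F$, the points $X\hat\delta\pm wX_k$ lie in $T$ for small $w$. Hence $\operatorname{span}(X_F)\subseteq V$. On the other hand, $\Pi_V\varepsilon=X\hat\delta\in\operatorname{span}(X_F)$.

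Given $X$, there are finitely many faces and finitely many sets of columns. The projection of $\varepsilon$ onto a fixed subspace almost surely avoids any fixed proper subspace of it. Thus $\operatorname{span}(X_F)=V$ almost surely, and $\operatorname{rank}(X_F)=D_T(\varepsilon)\sim d$. ∎

## Appendix G: Proof of Theorem 3

(a) Theorem 2 applies, and $\hat r=r$ with probability tending to one. By Proposition 2,
$$\hat\theta=\sigma_n\big((1+\eta)\sqrt{2\log p}-t+o_{\mathbf P}(\sqrt{\log p})\big).$$
By (F.4), with probability tending to one this exceeds $\max_{j\notin S}\hat\beta_j$. It is also smaller than
$$\min_{j\in S}\hat\beta_j\ge\sigma_n\big((1+2\eta)\sqrt{2\log p}-t-o_{\mathbf P}(\sqrt{\log p})\big).$$

(b) Suppose thresholding $\hat\beta$ yields $S$. Then $\min_{j\in S}\hat\beta_j>\max_{j\notin S}\hat\beta_j\ge0$. So $\hat\delta=\hat\beta-\beta^*$ is a local, and hence global, solution of the relaxed problem. It satisfies
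$$\max_{j\notin S}\hat\delta_j-\min_{j\in S}\hat\delta_j<\|\beta^*\|_\infty\le(1-\eta)b_n .$$
By (F.4), the left side is $(1+o_{\mathbf P}(1))b_n$ for all relaxed solutions. The event therefore has probability tending to zero.

(c) Under the uniform prior, maximum likelihood maximizes the probability of recovering $S$. It suffices to show that $S$ is unlikely to maximize the likelihood.

Let $i\in S$ minimize $\langle G_i,\varepsilon\rangle$, and let $j\notin S$ maximize $\langle G_j,\varepsilon\rangle$. Lemma 5(b), applied to $\pm\varepsilon/\sqrt n$, gives
$$\langle G_j-G_i,\varepsilon\rangle\sim\sqrt n\,\big(\sqrt{2\log p}+\sqrt{2\log s}\big).$$
Also $\|G_i-G_j\|^2=2n+o_*(n)$ uniformly over pairs. Replacing $i$ by $j$ in $S$ changes the residual sum of squares by
$$b^2\|G_i-G_j\|^2-2b\langle G_j-G_i,\varepsilon\rangle .$$
Since $b\sqrt n\le(1-\eta)(\sqrt{2\log p}+\sqrt{2\log s})$, this is negative with probability tending to one. ∎
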